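\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\cl}[1]{\par\smallskip\noindent #1}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Liu's Characterization of Assumption of Rationality,
with an Amended Support Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For finite 2-person games, Liu (2018) states that the choices optimal under
common full belief in caution and common assumption of rationality are those
optimal, with incomplete information, under common full belief in caution,
rationality, support of every good choice, and prior belief in the original
utilities. We give a self-contained proof consisting of one construction and
one induction. The support condition is made precise in two ways: a good
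choice must be deemed possible together with the type that supports it, and
the types that make a choice good must express common full belief in
rationality. A $2\times 3$ game shows that the statement is false if either
requirement is omitted.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A player assumes her opponent's rationality when she takes every choice into
account but regards the cautiously rational ones as infinitely more likely
than the rest. The notion is due to \citet{bfk08} and is expressed in the
lexicographic beliefs of \citet{bbd91}. \citet[Chapter 7]{p12} gives a version
for finite models and shows that common assumption of rationality selects the
iteratively admissible choices.

Such a player must consider it possible that the opponent errs. With
incomplete information she can attribute an apparent error to a different
utility function. \citet{pr17} develop this idea for $\varepsilon$-proper
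rationalizability, and \citet[Theorem 3.1]{l18a} applies it to common
assumption of rationality. Liu's argument splits types to pass from complete
to incomplete information and merges types to pass back. It then uses two
inductions for caution and a further induction, in both directions, for the
remaining conditions. The extended paper \citep{l18b} also works with a
correspondence between the two kinds of models.

We prove the characterization for every finite 2-person game without
translating one model into another. In both frameworks the $n$-fold condition
says that certain choice-type pairs fill an initial segment of the belief and
cover a prescribed set of choices. One induction therefore computes the
attainable choices in both frameworks at once, and the answer is the same. No
earlier result is needed.

One qualification is necessary. Read word for word, Liu's theorem is false. We
prove it with two amendments to the condition that every good choice is
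supported: the choice must be deemed possible jointly with its supporting
type, and only types expressing common full belief in rationality can make a
choice good. Both are implicit in Liu's argument, and we show that neither can
be omitted.

Several ingredients are borrowed. The sets of choices in our construction are
those of lexicographic rationalizability \citep{s95}. Building a finite model
from beliefs that justify the surviving choices is the method of \citet{p12}.
The initial segment condition is a form of the cautious belief of
\citet[Definition 12]{cd23}, and copies of a type with another utility
function appear in \citet{pr17} and \citet{l18a}. What we add is a
construction and an induction that serve both frameworks, together with the
counterexamples.

Section 2 sets out the two models. Section 3 states and proves the theorem.
Section 4 gives the counterexamples and compares the proof with the original
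one.

\section{Models}

\subsection{Complete information model}

Fix a finite static game $\Gamma=(C_i,u_i)_{i\in I}$ with $I=\{1,2\}$, and let
$j$ denote the opponent of $i$.

A \emph{lexicographic belief} on a finite set is a nonempty finite sequence
$\lambda=(\lambda_1,\dots,\lambda_K)$ of probability distributions on that
set, called \emph{levels}. Their supports may overlap. An element is
\emph{possible} if some level gives it positive probability. It is
\emph{infinitely more likely} than a second element if it has positive
probability at some level while the second has probability zero at that level
and at all earlier ones. We call the sets
\[
\supp\lambda_1\cup\dots\cup\supp\lambda_k\qquad(0\le k\le K)
\]
the \emph{fronts} of $\lambda$. A set $E$ of possible elements is a front if
and only if each of its members is infinitely more likely than each possible
element outside $E$. (For the ``if'' part, take the least $k$ by which all of
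$E$ has appeared.)

Let $\lambda$ be a lexicographic belief on $C_j$. A choice $c_i$ is
\emph{optimal} for $\lambda$ under a utility function $v_i$ if it
lexicographically maximizes the vector of expected utilities
$(v_i(c_i,\lambda_1),\dots,v_i(c_i,\lambda_K))$ over $C_i$. The utility
function is $u_i$ unless another is specified. A belief on choice-type pairs
has a \emph{marginal} on choices, taken level by level. The fronts of the
marginal are the projections of the fronts of the belief.

\hd{Definition 2.1 (Model with complete information).}
A model $M^{co}=(T_i,b_i)_{i\in I}$ has a finite set $T_i$ of types for each
player, and a lexicographic belief $b_i(t_i)$ on $C_j\times T_j$ for each
$t_i\in T_i$.
\smallskip

A choice is optimal for $t_i$ if it is optimal for the marginal of $b_i(t_i)$.
The type $t_i$ deems $t_j$ possible if it deems some pair $(c_j,t_j)$
possible. It is \emph{cautious} if, for each such $t_j$, it deems every pair
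in $C_j\times\{t_j\}$ possible. A type expresses \emph{common full belief} in
a property if the property holds for that type and for every type reached from
it by a finite chain of the relation ``deems possible''.

The next definition is a recursion on $n\ge1$, carried out in all models
simultaneously.

\hd{Definition 2.2 (Assumption of rationality).}
Call a type \emph{$n$-qualified} if it is cautious and expresses $m$-fold
assumption of rationality for all $1\le m<n$. A cautious type $t_i$ expresses
\emph{$n$-fold assumption of rationality} if the following hold.
\cl{(A1)} If $c_j$ is optimal for an $n$-qualified type of some model, then
$t_i$ deems possible an $n$-qualified type for which $c_j$ is optimal.
\cl{(A2)} Among the pairs $(c_j,t_j)$ that $t_i$ deems possible, those with
$t_j$ $n$-qualified and $c_j$ optimal for $t_j$ are infinitely more likely
than all others.
\smallskip

\noindent \emph{Common assumption of rationality} is $n$-fold assumption for
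all $n\ge1$.
\smallskip

This combines Definitions 2.2 and 2.3 of \citet{l18a}. As in the proofs there,
likelihood comparisons concern pairs deemed possible, and the supporting type
in (A1) is cautious also when $n=1$. The latter is explicit in \citet{l18b}.

\subsection{Incomplete information model}

\hd{Definition 2.3 (Model with incomplete information).}
A model $M^{in}=(\Theta_i,w_i,\beta_i)_{i\in I}$ for the game form
$(C_i)_{i\in I}$ has a finite set $\Theta_i$ of types for each player. Each
$\theta_i\in\Theta_i$ has a utility function
$w_i(\theta_i):C_1\times C_2\to\mathbb R$ and a lexicographic belief
$\beta_i(\theta_i)$ on $C_j\times\Theta_j$.
\smallskip

Optimality for $\theta_i$ is evaluated under $w_i(\theta_i)$. Possible types
and common full belief are defined as before.

\hd{Definition 2.4 (Caution and belief in rationality).}
A type $\theta_i$ is \emph{cautious} if, for every $\theta_j$ it deems
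possible and every $c_j\in C_j$, it deems possible some $(c_j,\theta_j')$ with
$\beta_j(\theta_j')=\beta_j(\theta_j)$. It \emph{believes in rationality} if
$c_j$ is optimal for $\theta_j$ in every pair $(c_j,\theta_j)$ it deems
possible. Common full belief in the latter property is called \emph{common
full belief in rationality}.

\hd{Definition 2.5 (Support of good choices and prior belief in $u$).}
Call $\theta_j$ \emph{$n$-qualified} if it is cautious, $w_j(\theta_j)=u_j$,
and it satisfies the $m$-fold condition of this definition for all $1\le m<n$.
A cautious type $\theta_i$ expresses \emph{$n$-fold belief that every good
choice is supported and prior belief in $u$} if the following hold.
\cl{(P1)} If $c_j$ is optimal for an $n$-qualified type, of some model, that
expresses common full belief in rationality, then $\theta_i$ deems possible a
pair $(c_j,\theta_j)$ with $\theta_j$ $n$-qualified and $c_j$ optimal for
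$\theta_j$.
\cl{(P2)} Among the pairs that $\theta_i$ deems possible, those with an
$n$-qualified type are infinitely more likely than all others.
\smallskip

\noindent Following Liu, \emph{common full belief} in these two conditions
means that the $n$-fold condition holds for all $n\ge1$.
\smallskip

This combines Definitions 2.7--2.9 of \citet{l18a}, with two amendments, both
in (P1).
\cl{(I)} The pair $(c_j,\theta_j)$ must be deemed possible. The printed
definition asks this only of the type $\theta_j$.
\cl{(II)} The type in the premise must express common full belief in
rationality. The printed definition does not say so.
\smallskip

\noindent The proof of Lemma 3.3 in that paper verifies support in the form
(I). It also needs a restriction such as (II), because it applies to the type
in the premise an induction hypothesis whose proof uses belief in rationality.

\section{Characterization}

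\hd{Theorem 3.1 (Liu's characterization, with (I) and (II)).}
\emph{Let $\Gamma$ be a finite 2-person static game and let $c_i^*\in C_i$.
Under the definitions of Section 2, the following are equivalent.}
\cl{(CO)} \emph{In some finite model with complete information, $c_i^*$ is
optimal for a type that expresses common full belief in caution and common
assumption of rationality.}
\cl{(IN)} \emph{In some finite model with incomplete information, $c_i^*$ is
optimal for a type that has utility function $u_i$ and expresses common full
belief in caution, in rationality, and in support of every good choice and
prior belief in $u$.}
\smallskip

We shall show that each statement is equivalent to $c_i^*\in C_i^N$, for a set
$C_i^N$ defined from the game alone. Fix either framework. The following steps
produce this set and a finite model $M^*$.

\hd{Step 1 (Choices).}
Put $C_i^0=C_i$. For $n\ge1$, let $\Lambda_i^n$ consist of the lexicographic
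beliefs on $C_j$ that have each of $C_j^0,\dots,C_j^{n-1}$ as a front, and let
$C_i^n$ consist of the choices optimal for some member of $\Lambda_i^n$. Both
sequences decrease. As the choice sets are finite, there is $N\ge1$ such that
$C_i^n=C_i^N$ and $\Lambda_i^n=\Lambda_i^N$ for all $n\ge N$ and both players.

\hd{Step 2 (Types).}
For each $1\le n\le N$ and each $c_i\in C_i^n$, pick a belief in $\Lambda_i^n$
for which $c_i$ is optimal. Let $L_i$ be the finite set of beliefs picked. It
is nonempty, since $\Lambda_i^1$ contains the uniform distribution. Give
player $i$ one type $t(\lambda)$, with utility function $u_i$, for each
$\lambda\in L_i$, and put
\[
Q_i^n=\{(c_i,t(\lambda)):\lambda\in L_i\cap\Lambda_i^n,\
c_i\text{ is optimal for }\lambda\}\qquad(n\ge1).
\]
With complete information, let $Q_i^0$ be the set of all choice-type pairs of
$i$. With incomplete information, add for each $\lambda\in L_i$ a \emph{twin}
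$t'(\lambda)$ whose utility function is constant and different from $u_i$, and
let
\[
Q_i^0=Q_i^1\cup\{(c_i,t'(\lambda)):c_i\in C_i,\ \lambda\in L_i\}.
\]
In both cases $Q_i^0\supseteq Q_i^1\supseteq\cdots$, the sequence is constant
from $N$ on, and $Q_i^n$ projects onto $C_i^n$ for every $n\ge0$.

\hd{Step 3 (Beliefs).}
Let $\lambda\in L_i$. For each $m=N,N-1,\dots,0$ such that $C_j^m$ is a front
of $\lambda$, form a block of levels as follows. Take the longest initial
segment of $\lambda$ whose supports have union $C_j^m$; for $m=0$ this is all
of $\lambda$. In each of its levels, divide the probability of every choice
equally among the pairs of $Q_j^m$ that contain that choice. Let $\hat\lambda$
be the concatenation of these blocks, in decreasing order of $m$. Assign the
belief $\hat\lambda$ to $t(\lambda)$, and to its twin if there is one. This
completes $M^*$.

\hd{Example 3.1.} Let $\Gamma$ be the game
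\[
\begin{array}{|c|c|c|c|}
\hline
u_1\backslash u_2 & X & Y & Z\\ \hline
A & 0,1 & 1,1 & 0,0\\ \hline
B & 0,1 & 0,1 & 1,0\\ \hline
\end{array}
\]
Here $C_2^n=\{X,Y\}$ for $n\ge1$, while $C_1^1=\{A,B\}$ and $C_1^n=\{A\}$ for
$n\ge2$. Writing a point mass as the point itself, we may take $N=3$,
$L_1=\{(X,Y,Z),(X,Z,Y)\}$ and $L_2=\{(A,B)\}$. Let $t$ be the resulting type
of player 2, let $t'$ be its twin, and let $\lambda=(X,Y,Z)$. Apart from
repeated levels, $\hat\lambda$ is $((X,t),(Y,t),(Z,t))$ with complete
information. With incomplete information it is
\[
\big((X,t),\ (Y,t),\ \tfrac12(X,t)+\tfrac12(X,t'),\
\tfrac12(Y,t)+\tfrac12(Y,t'),\ (Z,t')\big).
\]

\hd{Observation 3.1 (Properties of $M^*$).} \emph{Let $\lambda\in L_i$.}
\cl{(a)} \emph{The marginal of $\hat\lambda$ has the same fronts and the same
optimal choices as $\lambda$.}
\cl{(b)} \emph{If $C_j^m$ is a front of $\lambda$, then $Q_j^m$ is a front of
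$\hat\lambda$. The pairs possible under $\hat\lambda$ are exactly those of
$Q_j^0$.}
\cl{(c)} \emph{Every type of $M^*$ expresses common full belief in caution
and, with incomplete information, in rationality.}

\hd{Proof.} (a) The marginal is a concatenation of initial segments of
$\lambda$ that ends with $\lambda$ itself. It is thus $\lambda$ with
repetitions of earlier levels inserted. A repeated level makes no new choice
possible and breaks no tie.

(b) We may assume $m\le N$. The supports in block $m$ have union $Q_j^m$, and
those in earlier blocks lie in $Q_j^m$. The last block is block $0$.

(c) By (b), each type of $i$ deems possible exactly the pairs of $Q_j^0$. With
complete information these are all pairs, which gives caution. With incomplete
information they include every choice with every twin, which again gives
caution. Moreover, the choice in each of these pairs is optimal for the type:
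by (a) for pairs in $Q_j^1$, and because a twin's utility is constant for the
others. Since all types have these properties, all express common full belief
in them. //
\smallskip

We now put Definitions 2.2 and 2.5 into one form. Call a type \emph{$n$-fold}
if it satisfies the $n$-fold condition of its framework. With complete
information, call every type \emph{regular}. With incomplete information, call
a type regular if it expresses common full belief in rationality. In any model
and for $n\ge1$, let
\[
R_i^n=\{(c_i,\tau_i):\tau_i\text{ is regular and $n$-qualified, and $c_i$ is
optimal for }\tau_i\}.
\]
Let $D_i^n$ be the set of choices that occur in $R_i^n$ in at least one model
of the framework. Thus $D_j^n$ is the set of choices in the premise of (A1) or
(P1).

\hd{Lemma 3.1 (Common form of the conditions).}
\emph{A cautious regular type of player $i$ is $n$-fold if and only if the set
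$E$ of pairs in $R_j^n$ that it deems possible is a front of its belief and
projects onto $D_j^n$.}

\hd{Proof.} The projection of $E$ always lies in $D_j^n$. With complete
information, a cautious type that deems $t_j$ possible deems every $(c_j,t_j)$
possible. So (A1) says that the projection is all of $D_j^n$, and (A2) says
that $E$ is a front. With incomplete information, every pair that a regular
type deems possible consists of a regular type and a choice optimal for it.
Hence $E$ is the set of possible pairs with an $n$-qualified type, and (P1)
and (P2) say the same two things. //

\hd{Lemma 3.2 (Attainable choices).}
\emph{In either framework, for both players and all $n\ge1$, we have
$D_i^n=C_i^n$, and $R_i^n=Q_i^n$ in $M^*$.}

\hd{Proof.} Assume both claims for all $m$ with $1\le m<n$. For $n=1$ this
assumes nothing.

Let $\tau_i$ be a regular $n$-qualified type of any model. Its marginal has
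$C_j^0$ as a front by caution, and has $D_j^m=C_j^m$ as a front for $1\le m<n$
by Lemma 3.1. So the marginal belongs to $\Lambda_i^n$. Since $\tau_i$ has
utility function $u_i$, this proves $D_i^n\subseteq C_i^n$. If the model is
$M^*$, then $\tau_i$ is not a twin, so $\tau_i=t(\lambda)$ for some
$\lambda\in L_i$. By Observation 3.1(a), $\lambda$ lies in $\Lambda_i^n$ and
has the same optimal choices as $\tau_i$. Hence $R_i^n\subseteq Q_i^n$.

Conversely, let $\lambda\in L_i\cap\Lambda_i^n$. By Observation 3.1(c), the
type $t(\lambda)$ is cautious and regular. For $1\le m<n$, Observation 3.1(b)
shows that $R_j^m=Q_j^m$ is a front of its belief, and this front projects
onto $C_j^m=D_j^m$. By Lemma 3.1, $t(\lambda)$ is $m$-fold for all these $m$,
so it is $n$-qualified. With Observation 3.1(a) this gives
$Q_i^n\subseteq R_i^n$. Projecting onto choices gives
$C_i^n\subseteq D_i^n$. //

\hd{Proof of Theorem 3.1.} A type as in (CO) or (IN) is regular and
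$N$-qualified. So either statement implies $c_i^*\in D_i^N=C_i^N$, by Lemma
3.2.

Conversely, let $c_i^*\in C_i^N$, and build $M^*$ in either framework. Some
pair $(c_i^*,t(\lambda))$ lies in $Q_i^N$, and hence in $Q_i^n=R_i^n$ for
every $n\ge1$. Thus $t(\lambda)$ has utility function $u_i$, is $n$-fold for
every $n$, and has $c_i^*$ as an optimal choice. Observation 3.1(c) supplies
the remaining conditions. So both (CO) and (IN) hold. //

\section{Concluding Remarks}

Neither amendment can be omitted. Both counterexamples use the game of Example
3.1, in which $A$, $X$ and $Y$ satisfy (CO) and $B$ does not.

\hd{Without (I), (IN) does not imply (CO).}
Give player 1 types $\theta_A,\theta_B$ with utility $u_1$, and give player 2
a type $\eta$ with utility $u_2$. Let each have a primed copy with the same
belief and zero utility. The beliefs are
\begin{align*}
\beta_1(\theta_A)&=((X,\eta),(Y,\eta),(Z,\eta')),\\
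\beta_1(\theta_B)&=((X,\eta),(Z,\eta'),(Y,\eta')),\\
\beta_2(\eta)&=((A,\theta_A),(B,\theta_B),(B,\theta_A'),(A,\theta_B')).
\end{align*}
All types are cautious and believe in rationality. Each deems all unprimed
types of the opponent possible, and ranks the pairs with unprimed types first.
Each of $A,B,X,Y$ is optimal for an unprimed type, and $Z$ is never optimal
under $u_2$. If (I) is dropped, induction on $n$ therefore shows that the
$n$-qualified types are exactly the unprimed ones and that every type is
$n$-fold. So $B$ satisfies (IN), through $\theta_B$. This holds with or
without (II), and in particular for the printed definition. The cause is that
$\theta_B$ counts $Y$ as supported by $\eta$ although it ranks $Y$ below $Z$.

\hd{With (I) but without (II), (CO) does not imply (IN).}
Take a model with one type per player, utilities $u_1,u_2$, and marginals
$(Z,X,Y)$ and $(A,B)$. The type of player 1 does not believe in rationality,
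but it is $2$-qualified and $B$ is optimal for it. Without (II), a type of
player 2 as in (IN) must then deem possible a $2$-qualified type $\theta_1$
for which $B$ is optimal. This $\theta_1$ believes in rationality, so it never
pairs $Z$ with a $1$-qualified type. By (P1) and (P2) for $n=1$, its marginal
makes $Y$ infinitely more likely than $Z$. It therefore prefers $A$ to $B$, a
contradiction. Hence no choice of player 2 satisfies (IN).
\smallskip

There is also a reason to avoid merging types with equal beliefs, as the
original proof does. Even under (I) and (II), merging need not yield
assumption of rationality. In the same game, take a type of player 1 in $M^*$
as in (IN). Add a type $\zeta$ of player 2 with constant utility, whose belief
is an existing one with its last level repeated often enough to differ from
all the others. Add a copy of the chosen type of player 1, with one more level
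that is uniform on $C_2\times\{\zeta\}$. The copy still meets the conditions
in (IN). After merging, $X$ is optimal for the cautious type arising from
$\zeta$, yet the copy ranks this pair below a pair containing $Z$. This
violates (A2). Our proof avoids the difficulty because all it takes from a
given type is its marginal on choices.

Finally, the proof identifies the choices in Theorem 3.1 as
$C_i^N=\bigcap_nC_i^n$, the lexicographically rationalizable choices.
\citet{s95} shows that in a finite game these are the choices that survive
when all weakly dominated choices are removed in each round. This links the
theorem to iterated admissibility, but it is not used in the proof.

\begin{thebibliography}{9}

\bibitem[Blume et al.(1991)]{bbd91}
Blume, L., Brandenburger, A., Dekel, E., 1991. Lexicographic probabilities and
choice under uncertainty. Econometrica 59, 61--79.

\bibitem[Brandenburger et al.(2008)]{bfk08}
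Brandenburger, A., Friedenberg, A., Keisler, H.J., 2008. Admissibility in
games. Econometrica 76, 307--352.

\bibitem[Catonini and De Vito(2023)]{cd23}
Catonini, E., De Vito, N., 2023. Cautious belief and iterated admissibility.
arXiv:2305.15330.

\bibitem[Liu(2018a)]{l18a}
Liu, S., 2018a. Characterizing assumption of rationality by incomplete
information. arXiv:1801.04714.

\bibitem[Liu(2018b)]{l18b}
Liu, S., 2018b. Characterizing permissibility, proper rationalizability, and
iterated admissibility by incomplete information. arXiv:1811.01933 (the
version cited here). Journal version: International Journal of Game Theory 50
(2021), 119--148.

\bibitem[Perea(2012)]{p12}
Perea, A., 2012. Epistemic Game Theory: Reasoning and Choice. Cambridge
University Press.

\bibitem[Perea and Roy(2017)]{pr17}
Perea, A., Roy, S., 2017. A new epistemic characterization of
$\varepsilon$-proper rationalizability. Games and Economic Behavior 104,
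309--328.

\bibitem[Stahl(1995)]{s95}
Stahl, D.O., 1995. Lexicographic rationalizability and iterated admissibility.
Economics Letters 47, 155--159.

\end{thebibliography}

\end{document}
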